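# The exchange rate between Hamiltonian time and ground-state copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copies of a ground state and evolution under its Hamiltonian can substitute for each other in learning tasks. Here we ask whether the second resource can be converted into the first, and we find the exact rate. From $P$ copies of a $d$-dimensional ground state with gap $\Delta$, parallel evolution for time $T$ produces $(P\Delta T)^2/4d$ further copies and equally many copies of the complex-conjugate state, whatever the excited spectrum. In the worst case, no protocol produces more of either. This is one instance of a law, exact to leading order in large dimension, for the time needed to deliver copies, conjugate copies and a classical description together. For tomography with error $u$ that hands back $R$ copies, the law turns the static–dynamic inequality of Wada and Yoshioka into the equality $(P-R)u^2+Pu\Delta T=d$. Catalytic return therefore costs exactly the static term. The success probability tends to one above this threshold and to zero below it.

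## I. Introduction

A gapped ground state can be accessed through copies of the state or through evolution under its Hamiltonian. With the dynamics available, one copy suffices to read out an observable without being used up [2,3]. Wada and Yoshioka [1] studied the general situation in which $P$ copies are supplied and evolved in parallel for an elapsed time $T$. They showed that learning a $d$-dimensional ground state with gap $\Delta$ to trace distance $\eta$ requires

$$\frac{P\eta^2}{d}+\frac{P\eta\Delta T}{d}\gtrsim1. \tag{1}$$

For $P\lesssim d/\eta$, they matched this bound up to poly-logarithmic factors with a protocol that returns every copy.

Inequality (1) is the same whether the copies are consumed or returned, and it does not say whether time can be turned *into* copies. We therefore let the number of returned copies vary. How much time is needed to hand back $R$ copies, fewer or more than were supplied, together with a description of prescribed accuracy?

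One corner of this question is understood up to constants. Sharpening Aaronson's complexity-theoretic no-cloning theorem [4], Hao, Li, Liu and Zhan [5] showed that $k$ extra copies of a Haar-random state cost $\Theta(\sqrt{dk})$ sequential reflections when $P+k=o(d)$.

In this work, we answer the joint question with its leading constant, for parallel evolution under arbitrary gapped Hamiltonians. Hamiltonian time creates pairs $\psi\otimes\bar\psi$, each consisting of the ground state and its complex conjugate. For all our tasks it is optimal to create such pairs first and then to use no further dynamics. In particular,

$$\underbrace{\frac{(P-R)\,u^2}{d}}_{\text{net copies consumed}}+\underbrace{\frac{P\,u\,\Delta T}{d}}_{\text{dynamics}}=1, \tag{2}$$

where $u$ is the tangent of the error angle. The first term is negative when the protocol returns more copies than it received.

## II. Main results

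### A. Setup: requests for copies and descriptions

Let $H$ act on $\mathbb C^d$, with unique ground state $\psi$ and gap at least $\Delta$. We use the $P$-parallel access model of Ref. [1], recalled in Methods A, and write $\tau=P\Delta T$.

A protocol outputs $R+R'$ registers and a classical unit vector $\hat\psi$. It *meets the request* $(R,R',u)$ when both of the following occur:

- The registers pass the projective test onto $\psi^{\otimes R}\otimes\bar\psi^{\otimes R'}$.
- The angle $\theta=\arccos|\langle\hat\psi|\psi\rangle|$ satisfies $\tan\theta\le u$.

The value $u=\infty$ means that no description is requested. For small $u$, the second condition says that the trace distance is at most $u$, to leading order. Mixed estimates gain nothing at this order, because the top eigenvector of an estimate with error $\eta$ has $\sin\theta\le\eta/(1-\eta)$.

### B. Exact copy–dynamics exchange law

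Let $k_*$ be the least real number $k\ge\max\{R-P,R'\}$ such that

$$\sqrt{P+k-R}+\sqrt{k-R'}\ \ge\ \sqrt d/u, \tag{3}$$

and put $\tau_*=2\sqrt{dk_*}$.

**Theorem 1 (Exchange law).** *Consider a sequence of parameters with $d\to\infty$, and with $u\le\sqrt d$ or $u=\infty$. Put $L=\lceil\log(d(P+k_*))\rceil+1$, and suppose that*

$$d\ge L^{19},\qquad \tau_*\ge L^{19}\big(\sqrt{P+d}+\min\{P,d\}\big). \tag{4}$$

*Then the following hold for every fixed $\epsilon\in(0,1/2)$.*

*(a) Some protocol with $P\Delta T\le(1+\epsilon)\tau_*$ meets the request $(R,R',(1+\epsilon)u)$ with probability tending to one, uniformly in $H$.*

*(b) Every protocol with $P\Delta T\le(1-\epsilon)\tau_*$ meets the request $(R,R',(1-\epsilon)u)$ with probability tending to zero, on average over $H=\Delta(I-|\psi\rangle\langle\psi|)$ with Haar-random $\psi$.*

Solving Eq. (3) gives the following thresholds.

| Task | Threshold $P\Delta T$ |
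|---|---|
| $k$ extra copies, $k$ conjugate copies, or both | $2\sqrt{dk}$ |
| Tomography that consumes the copies | $[d/u-Pu]_+$ |
| Catalytic tomography | $d/u$ |
| Tomography that returns $R\le P+d/u^2$ copies | $[d/u-(P-R)u]_+$ |

The last row is Eq. (2). Each consumed copy replaces a register time $u/\Delta$, and catalytic return multiplies the cost of tomography by $(1-Pu^2/d)^{-1}$. At small $u$, the catalytic threshold remains $d/u$ up to $P\approx d^2/u^2$, ignoring logarithms. This is $d$ times the number of copies at which destructive tomography stops needing dynamics [7]. The law thus extends to times far shorter than $1/\Delta$.

Some condition like (4) is needed. For $\tau_*\ll\sqrt P$, Werner's cloner [8] makes the extra copies with no evolution at all.

### C. Converting time into conjugate pairs

All the upper bounds come from preparing the state

$$\Psi_{P,z}=\sum_{r\ge0}\alpha_r(z)\;\psi^{\otimes(P+r)}\otimes\bar\psi^{\otimes r},\qquad \alpha_r(z)=e^{-|z|^2/2}\frac{z^r}{\sqrt{r!}}.$$

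**Theorem 2 (Pair creation, informal).** *The supplied copies can be converted into $\Psi_{P,z}$, with $z\approx\sqrt k$, using*

$$P\Delta T=(2+o(1))\sqrt{dk}+\widetilde O\big(\sqrt d+\min\{P,d\}\big).$$

*The inverse error enters only through the poly-logarithmic factors.*

Compared with Ref. [5], we obtain the leading constant and a linear speedup from parallelism, and we allow $P$ and $k$ to exceed $d$. The Hamiltonian need not be a projector, and its excited spectrum does not affect the time. For tomography, Theorem 1 replaces the $\widetilde\Theta(d/\eta)$ scaling of Ref. [1], also known for state-preparation unitaries [6], by an asymptotically exact value.

## III. Outlook

Our results concern Hamiltonian time in a black-box model. We do not bound gate counts, and the unavoidable factor $\sqrt d$ is exponential in the number of qubits. We also leave the constant undetermined outside (4), in particular at fixed $d$. There we expect corrections like the factor $\pi$ in the Heisenberg limit for a single phase [9]. A further question is whether a few conjugate pairs can be bought more cheaply when $H$ is promised to be local.

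## IV. Methods

### A. $P$-parallel access model

A protocol starts from $\psi^{\otimes P}$. A segment applies the generator $\sum_{a=1}^P\pm C_a\otimes H^{(a)}$, where each $C_a$ is zero, the identity, or a control projector on its own ancilla qubit. The elapsed time $T$ is the total duration of the segments. Between segments, arbitrary $H$-independent operations on finitely many ancillas are free. A bound $h\ge\Delta$ on $\|H\|$ is known, but none of our times depends on it. The ground energy is unknown.

### B. Key ideas behind the lower bound

We regard the protocol's state as a function $\Phi(\psi)$ and measure its failure to be holomorphic, $\|\bar\partial\Phi\|$. The supplied copies are holomorphic and contribute nothing. Evolution raises this quantity by at most about $\tau/2$. An uncertainty relation shows that a successful state needs $\|\bar\partial\Phi\|^2\ge(d-1)k_*$. The underlying expansion in spherical harmonics is a unitarily invariant counterpart of the count of negative database entries in Ref. [5].

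### C. Key ideas behind pair creation

For two bosonic fields $o$ and $b$, the vector $\beta=o+b^\dagger$ has commuting components. Imprinting a phase linear in $\langle\psi|\beta\rangle$, as in Jordan's gradient algorithm [10], fills $o$ with copies of $\psi$ and $b$ with copies of $\bar\psi$.

We generate this phase by coupling the stock of copies to $Hc+g\beta$, where $c$ is a third field. If $c$ holds a coherent state of amplitude $-gH^{-1}\beta$ on the excited modes, the coupling vanishes on all those modes at once. This is a dark state, like those of optomechanics [11], and only the ground mode evolves.

The dark state contains at most about $g^2d/\Delta^2$ particles. Giving half of the registers to these particles and half to the stock attains the constant $2$. When $P\gg d$, an optimal cloner converts the spare registers into faster evolution, in the spirit of Hamiltonian amplification [12].

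Finally, measuring $\beta$ gives a signal equal to the left side of Eq. (3), against noise $\sqrt d$. The same combination of square roots was found by Cerf and Iblisdir [13] for coherent states supplied with their conjugates.

---

# Supplementary Materials

## S1. Notation and preliminary

Let $d\ge2$, and let $\mathbb E$ denote the uniform average over unit vectors $\psi$. For a vector-valued function $F(\psi)$, we write $|F|$ for its pointwise norm and $\|F\|^2=\mathbb E|F|^2$. The function has *charge* $P$ if $F(e^{i\varphi}\psi)=e^{iP\varphi}F(\psi)$. Define

$$\bar\partial_i=\frac{\partial}{\partial\bar\psi_i}-\psi_i\sum_j\bar\psi_j\frac{\partial}{\partial\bar\psi_j},$$

and let $\partial_i$ be its complex conjugate. These vector fields are tangent to the sphere. We write $\|\bar\partial F\|^2=\sum_i\|\bar\partial_iF\|^2$, and similarly for $\partial$.

The space $L^2$ of the sphere is the orthogonal sum of the spaces $\mathcal H_{p,q}$ of harmonic polynomials of degree $p$ in $\psi$ and $q$ in $\bar\psi$. These are pairwise inequivalent irreducible representations of $U(d)$ [14]. The following facts are standard.

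**Lemma S1.**

1. *For $f\in\mathcal H_{p,q}$, the functions $\psi_if$ lie in $\mathcal H_{p+1,q}\oplus\mathcal H_{p,q-1}$. Their components in $\mathcal H_{p,q-1}$ have total squared norm $q\|f\|^2/(p+q+d-1)$.*
2. *$\|\bar\partial F\|^2=\sum_{p,q}q(p+d-1)\|F_{p,q}\|^2$. If $F$ has charge $P$, then $\|\partial F\|^2=\|\bar\partial F\|^2+P(d-1)\|F\|^2$.*
3. *$\mathbb E\,\bar\partial_if=(d-1)\,\mathbb E\,\psi_if$ for every smooth $f$.*

*Proof.* Put $f_i=\partial f/\partial\bar\psi_i$. The polynomial $\psi_if-|\psi|^2f_i/(p+q+d-1)$ is harmonic, so the lower component of $\psi_if$ is $f_i/(p+q+d-1)$. Euler's identity gives $\sum_i\langle\psi_if,f_i\rangle=q\|f\|^2$. This proves item 1 and shows that $\sum_i\|f_i\|^2=q(p+q+d-1)\|f\|^2$.

Since $\sum_i|\bar\partial_if|^2=\sum_i|f_i|^2-q^2|f|^2$, the first formula of item 2 holds on $\mathcal H_{p,q}$. Cross terms vanish by Schur's lemma. The formula for $\partial$ exchanges $p$ and $q$, which gives the second claim.

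In item 3, both sides vanish on $\mathcal H_{p,q}$ unless $(p,q)=(0,1)$. They agree on $f=\bar\psi_j$. ∎

## S2. Lower bound on elapsed Hamiltonian time

### A. Hard Hamiltonian family and a speed limit

Take $H=\Delta(I-|\psi\rangle\langle\psi|)$ and defer all measurements. The protocol's state $\Phi(\psi)$ is then a vector-valued polynomial of charge $P$. Call its component in $\mathcal H_{P+\ell,\ell}$ *level* $\ell$. The initial state has level zero, and $H$-independent operations preserve the weight of each level.

Put $s_\ell=\sqrt{(\ell+1)(P+\ell+d-1)}$. Let $\hat s$ multiply level $\ell$ by $s_\ell$, and let $\Pi_\sigma$ project onto the levels with $s_\ell\le\sigma$.

**Lemma S2 (Speed limit).** *For $0<\lambda\le1/s_0$, the final state satisfies*

$$\|(I-\Pi_\sigma)\Phi\|^2\le\exp\!\big(2-\lambda[2\sigma-(1+\lambda^2s_0^2)\tau]\big).$$

*Proof.* On $\mathbb C^d$-valued functions of charge $P$, multiplication by $|\psi\rangle\langle\psi|$ is the orthogonal projector $Q$ onto the functions $f\psi$, where $f$ is scalar with charge $P-1$. For $f\in\mathcal H_{P-1,0}$, the function $f\psi$ has level zero. For $f\in\mathcal H_{P+\ell,\ell+1}$, Lemma S1 gives

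$$f\psi=\sqrt{\pi_\ell}\,A_\ell f+\sqrt{1-\pi_\ell}\,B_\ell f,\qquad\pi_\ell=\frac{\ell+1}{P+2\ell+d},$$

where $A_\ell$ and $B_\ell$ are isometries into levels $\ell$ and $\ell+1$.

Functions $f\psi$ with consecutive values of $\ell$ are orthogonal and share only one level. All these isometries therefore have mutually orthogonal ranges. Apart from a part that preserves levels, $Q$ is thus a direct sum of $2\times2$ blocks joining levels $\ell$ and $\ell+1$. The off-diagonal entry of such a block is

$$b_\ell=\sqrt{\pi_\ell(1-\pi_\ell)}=\frac{s_\ell}{P+2\ell+d}.$$

As a function of real $\ell$, $s_\ell$ is concave with derivative $1/(2b_\ell)$. Hence

$$0\le s_{\ell+1}-s_\ell\le\frac1{2b_\ell}\le\frac1{2b_0}\le s_0.$$

Using $\sinh x\le x(1+x^2)$ for $0\le x\le1$, we obtain

$$\big\|e^{-\lambda\hat s}[Q,e^{2\lambda\hat s}]e^{-\lambda\hat s}\big\|=\sup_\ell2b_\ell\sinh\big(\lambda(s_{\ell+1}-s_\ell)\big)\le\lambda(1+\lambda^2s_0^2).$$

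The controls are contractions that commute with $\hat s$. During a segment, $\log\|e^{\lambda\hat s}\Phi\|^2$ therefore grows at rate at most $P\Delta\lambda(1+\lambda^2s_0^2)$. Its initial value is $2\lambda s_0\le2$, and Markov's inequality finishes the proof. ∎

### B. The cost of a successful state

**Lemma S3 (Uncertainty relation).** *Let $F=\psi^{\otimes R}\otimes\bar\psi^{\otimes R'}\otimes J$ be smooth, nonzero and of charge $P$. Write $\|\bar\partial F\|^2=(d-1)x\|F\|^2$. Then $x\ge\max\{R-P,R'\}$.*

*Suppose also that $J=\bigoplus_\phi J_\phi$, indexed by unit vectors $\phi$, where $J_\phi(\psi)$ vanishes whenever $\tan\angle(\phi,\psi)>u_1$. Then*

$$\sqrt{P+x-R}+\sqrt{x-R'}\ge\sqrt{d-1}/u_1.$$

*Proof.* We have $\bar\partial_i\psi=0$. The vector $\bar\partial_i\bar\psi=e_i-\psi_i\bar\psi$ is orthogonal to $\bar\psi$, and its squared norms sum over $i$ to $d-1$. Hence

$$\|\bar\partial F\|^2=R'(d-1)\|J\|^2+\|\bar\partial J\|^2.$$

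The same identity holds with $\partial$ and $R$ in place of $\bar\partial$ and $R'$. By Lemma S1,

$$\|\bar\partial J\|^2=(d-1)(x-R')\|J\|^2,\qquad\|\partial J\|^2=(d-1)(P+x-R)\|J\|^2. \tag{S1}$$

This proves the first claim.

For the second, fix $\phi$ and put $X_i=\bar\psi_i-\bar\phi_i/\langle\phi|\psi\rangle$. Direct calculation gives

$$\sum_i\psi_iX_i=0,\qquad\sum_i\bar\partial_iX_i=d-1,\qquad|X|=\tan\angle(\phi,\psi).$$

Apply item 3 of Lemma S1 to the smooth functions $X_i|J_\phi|^2$ and sum over $i$. This yields

$$(d-1)\|J_\phi\|^2=-\mathbb E\sum_iX_i\,\bar\partial_i|J_\phi|^2\le u_1\|J_\phi\|\big(\|\partial J_\phi\|+\|\bar\partial J_\phi\|\big).$$

Sum over $\phi$, apply Cauchy–Schwarz, and insert Eq. (S1). ∎

### C. Strong converse

**Theorem S4.** *Let $\epsilon\in(0,1/2)$ and $k_*>0$, and let $u\le\sqrt d$ or $u=\infty$. A protocol with $\tau\le(1-\epsilon)\tau_*$ meets the request $(R,R',(1-\epsilon)u)$ with Haar-average probability at most*

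$$\frac C{\epsilon^2}\left(\frac{\sqrt{P+d}}{\tau_*}+\frac1{\sqrt d}\right),$$

*where $C$ is a universal constant.*

*Proof.* Put $\rho=C_0\epsilon^{-1}(\sqrt{P+d}+\sqrt{k_*})$, with $C_0$ a large constant. The claimed bound has order $\rho/(\epsilon\tau_*)$, so we may assume $\rho\le\tau_*$. This implies $d\ge2/\epsilon$.

*Smoothing the success event.* Put $u_1=(1-\epsilon/2)u$, so that $\sqrt{d-1}/u_1\ge\sqrt d/u$. Choose a smooth $f(\theta)\in[0,1]$ that equals one for $\tan\theta\le(1-\epsilon)u$ and zero for $\tan\theta\ge u_1$. We can arrange $|f'|\le4(u+1/u)/\epsilon$. If $u=\infty$, take $f=1$.

Let $\Lambda_\phi$ project onto the classical output $\phi$, and define the commuting multiplication operators

$$\chi_1=|\psi\rangle\langle\psi|^{\otimes R}\otimes\sum_\phi f(\angle(\phi,\psi))\Lambda_\phi,\qquad\chi_2=|\bar\psi\rangle\langle\bar\psi|^{\otimes R'},\qquad\chi=\chi_1\chi_2.$$

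The success probability is at most $\|\chi\Phi\|^2$.

We have $\bar\partial_i\langle\psi|=\langle e_i|(I-|\psi\rangle\langle\psi|)$ and $|\bar\partial\angle(\phi,\psi)|=1/2$. Also $R\le P+k_*$, $R'\le k_*$ and $\sqrt d/u\le\sqrt{P+k_*}+\sqrt{k_*}$. Differentiating the factors one at a time therefore gives

$$\|(\bar\partial\chi_1)F\|\le\rho\|F\|,\qquad\|(\partial\chi_2)F\|\le\sqrt{k_*}\|F\|,\qquad\|(\bar\partial\chi_2)F\|\le\tau_*\|F\|. \tag{S2}$$

*Low levels rarely succeed.* Put $\sigma=(1-\epsilon/2)\tau_*/2$. Let $G$ be a unit eigenvector of $\Pi_\sigma\chi^2\Pi_\sigma$ with the largest eigenvalue $\mu=\|\chi G\|^2$, and suppose $\mu>0$. For a Hermitian multiplication operator $\xi$ of charge zero, define

$$[\xi](F,F')=\langle\bar\partial F,\bar\partial(\xi F')\rangle-\langle\bar\partial(\xi F),\bar\partial F'\rangle=\langle\bar\partial F,(\bar\partial\xi)F'\rangle-\langle(\bar\partial\xi)F,\bar\partial F'\rangle.$$

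On functions of charge $P$, Lemma S1 shows that replacing $\bar\partial$ by $\partial$ leaves this form unchanged.

Lemma S3 gives $\|\bar\partial(\chi G)\|^2\ge(d-1)k_*\mu$. The form $\langle\bar\partial\,\cdot,\bar\partial\,\cdot\rangle$ is diagonal in the levels, with eigenvalues at most $s_\ell^2$. The eigenvector equation therefore gives $\langle\bar\partial(\chi^2G),\bar\partial G\rangle=\mu\|\bar\partial G\|^2\le\mu\sigma^2$. Consequently,

$$[\chi](\chi G,G)\ge\mu\big((d-1)k_*-\sigma^2\big)\ge\mu\epsilon\tau_*^2/16.$$

On the other hand,

$$[\chi](\chi G,G)=[\chi_1](\chi G,\chi_2G)+[\chi_2](\chi_1\chi G,G).$$

By Eq. (S2), all four arguments on the right have $\bar\partial$-norm $O(\tau_*)$, and hence $\partial$-norm $O(\tau_*+\sqrt{Pd})$. Estimate the first term using $\bar\partial$ and the second using $\partial$. Their sum is

$$O(\rho\tau_*)+O\big(\sqrt{k_*}\,(\tau_*+\sqrt{Pd})\big)=O(\rho\tau_*).$$

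Thus $\mu=O(\rho/(\epsilon\tau_*))$.

*High levels are rarely reached.* Lemma S2 with $\lambda=\sqrt\epsilon/(2s_0)$ gives

$$\|(I-\Pi_\sigma)\Phi\|^2\le\exp\!\big(2-\epsilon^{3/2}\tau_*/(8s_0)\big)=O(\rho/(\epsilon\tau_*)).$$

The theorem follows from $\|\chi\Phi\|^2\le2\mu+2\|(I-\Pi_\sigma)\Phi\|^2$. ∎

## S3. Parallel pair-creation protocols

In this section we set $\Delta=1$. A bosonic field $c$ acts on the Fock space $\bigoplus_N\mathrm{Sym}^N(\mathbb C^d)$, and $d\Gamma(H)=\sum_{ij}H_{ij}c_i^\dagger c_j$. The displacement operator $D(v)$ creates the coherent state of amplitude $v\in\mathbb C^d$ from the vacuum.

The protocols do not refer to any basis. We analyze them in an eigenbasis of $H$, where index $0$ denotes $\psi$ and indices $j\ge1$ denote the excited states.

### A. Bosonic control

**Lemma S5.** *Consider two species with at most $m$ particles each, and put $\mathsf G=d\Gamma_+(H)-d\Gamma_-(H)$. Let $V$ be an $H$-independent isometry from a finite-dimensional space into the space of these particles and an ancilla. Let $B(s)$ be a continuous $H$-independent Hermitian drive.*

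*Evolution under $V^\dagger\mathsf GV+B(s)$ for time $t$ can be implemented to arbitrary accuracy. The cost is $PT=2mt$ if $2m\ge P$, and $PT\le2(m+d+1)t$ otherwise.*

*Proof.* Mark empty slots by an extra level. Each species then lives in $\mathrm{Sym}^m(\mathbb C^{d+1})$, and $\mathsf G$ is a sum of $2m$ controlled single-register terms $\pm(H\oplus0)$.

If $2m\ge P$, cycle through these terms $P$ at a time in short steps. Interleave the reflection $2VV^\dagger-I$, which averages the generator to its block-diagonal part [15], and also interleave the drive. The Lie–Trotter formula gives the claim, uniformly for $\|H\|\le h$.

If $2m<P$, use Werner's cloner [8]. The channel with Kraus operators $a_i^\dagger/\sqrt{N+d+1}$, for $i=0,\dots,d$, maps $\mathrm{Sym}^N(\mathbb C^{d+1})$ to $\mathrm{Sym}^{N+1}(\mathbb C^{d+1})$. Since $[a_i,d\Gamma(X)]=(Xa)_i$, its adjoint acts as

$$d\Gamma(X)+\operatorname{tr}X\ \longmapsto\ \frac{N+d+2}{N+d+1}\big(d\Gamma(X)+\operatorname{tr}X\big).$$

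Apply these channels to both species for $N=m,\dots,P-1$. The trace terms cancel between the species. The resulting dilation therefore compresses the operator $\mathsf G$ with $P$ slots per species to $\frac{P+d+1}{m+d+1}\mathsf G$. Now apply the first case with $P$ slots, for time $t(m+d+1)/(P+d+1)$. ∎

### B. One round of pair creation

Fix an integer $L$ larger than a universal constant, with $L^{16}\le d\le e^L$ and $P\le e^L$. A quantity is *negligible* if it is at most $e^{O(L)-\Omega(L^2)}$. Put

$$n=\max\big\{L^8,\ \min\{\lceil P/2\rceil,Ld\}\big\}.$$

Either $2n\ge P$ or $n\ge Ld$. For $m\ge n$, the cost in Lemma S5 is therefore always at most $2m(1+2/L)t$.

**Lemma S6 (One round).** *Let $1\le k\le e^{2L}$ and $\max\{P,3n/2,L^3\sqrt k\}\le S\le e^{2L}$. The state $\psi^{\otimes S}$ can be mapped, with negligible error, to a mixture of states $\Psi_{S,z}$ with $|z-\sqrt k|\le\sqrt k/L$. The cost is*

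$$PT\le2(1+O(1/L))\sqrt{dk}+O(nL^2).$$

*Proof.* Set

$$g=\Big(1-\frac4L\Big)\sqrt{\frac nd},\qquad\kappa=\frac1L\sum_{q=n-L+2}^n\sqrt q,\qquad t=\frac{\sqrt k}{\kappa g},\qquad t_f=4L^2.$$

Then $(1-2/L)\sqrt n\le\kappa\le\sqrt n$, and $t=(1+O(1/L))\sqrt{dk}/n$.

**Step 1: the ground energy.** The state $\psi^{\otimes P}$ is an eigenvector of $\sum_aH^{(a)}$. Phase estimation [16], repeated $O(L^2)$ times and followed by a median, leaves this state unchanged. It finds $E_0$ to accuracy $\epsilon_0$ at cost $PT=O(L^2/\epsilon_0)$, with negligible failure probability.

Take $\epsilon_0=\min\{1/(\kappa t),1/(Lt_f)\}$, which costs $O(\sqrt{dk}/L^2+L^5)$. Subtract the estimate from $H$. From now on $|E_0|\le\epsilon_0$ and $E_j\ge1-1/L$.

**Step 2: the probe.** Introduce two fields $o$ and $b$ in the vacuum, and put $\beta_i=o_i+b_i^\dagger$. These operators commute with each other and with their adjoints. They identify the probe space with $L^2(\mathbb C^d)$, and in the vacuum $\beta$ is a standard complex Gaussian vector. We have $\beta_0=\langle\psi|\beta\rangle=o_0+b_0^\dagger$, where $o_0^\dagger$ creates $\psi$ and $b_0^\dagger$ creates $\bar\psi$.

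Steps 3–5 are controlled on $\beta$. Outside a set of negligible Gaussian measure,

$$|\beta|^2\le(1+1/L)d,\qquad|\beta_0|\le L.$$

It thus suffices to bound the error in vector norm for each fixed $\beta$ in this range. All operations depend continuously on $\beta$, uniformly for $\|H\|\le h$. A sufficiently fine finite grid therefore realizes the probe with finitely many ancillas.

**Step 3: preparing the dark state.** Let $w$ be the density of a sum of $L^2$ independent uniform variables on $[0,4]$, and let $W$ be its distribution function. Its Fourier transform $\hat w(E)=\int w(s)e^{-iEs}ds$ satisfies

$$|\hat w(E_j)|\le(2E_j)^{-L^2},\qquad|\hat w(E_0)-1|\le|E_0|t_f\le1/L.$$

Evolve a field $c$, initially in the vacuum, for time $t_f$ under

$$d\Gamma(H)+gW(s)\sum_i(\beta_ic_i^\dagger+\text{h.c.}).$$

This unitary equals $D(v)e^{-it_fd\Gamma(H)}$ up to a phase. Solve $i\dot v=Hv+gW\beta$, integrate by parts, and use $w(t_f-s)=w(s)$. The final amplitude then satisfies

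$$Hv+g\beta=g\hat w(H)\beta. \tag{S3}$$

The same calculation shows that, at all intermediate times,

$$|v_j|\le2g|\beta_j|/E_j,\qquad|v_0|\le gt_f|\beta_0|\le4\sqrt n/L^5.$$

At the final time, Eq. (S3) gives $|v_\perp|\le(1-2/L)\sqrt n$, where $v_\perp$ is the excited part of $v$.

The mean particle number stays below $5n$, even if the ground mode initially has an amplitude of modulus at most one. Truncate the evolution at $6n$ particles. Only the drive crosses the cutoff, so Poisson tails and Duhamel's formula give a negligible error. By Lemma S5, this step and its inverse each cost $O(nL^2)$.

**Step 4: the coupling.** Store the stock of copies in a Fock space. Let $\Sigma_i:\mathrm{Sym}^N\to\mathrm{Sym}^{N-1}$ contract one tensor factor with $\langle i|$, and define

$$K=\kappa\sum_i\big[\Sigma_i^\dagger(Hc+g\beta)_i+\text{h.c.}\big].$$

Let $\Pi$ project onto stock numbers in $[n,2S]$ and at most $n$ particles in $c$.

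On the range of $\Pi$, let $V$ move $q$ stock particles into a new field $a$, through the inclusion $\mathrm{Sym}^N\subset\mathrm{Sym}^q\otimes\mathrm{Sym}^{N-q}$. Take a uniform superposition of the values $q\in\{n-L+1,\dots,n\}$. Since $a_i=\sqrt q\,\langle i|\otimes I$ on $\mathrm{Sym}^q$, we have $V^\dagger a_iV=\kappa\Pi\Sigma_i\Pi$. For the two species $(a\pm c)/\sqrt2$,

$$\mathsf G=d\Gamma_+(H)-d\Gamma_-(H)=\sum_{ij}H_{ij}(a_i^\dagger c_j+c_i^\dagger a_j).$$

Thus $V^\dagger\mathsf GV$ is the $H$-dependent part of $\Pi K\Pi$.

Let $\Theta$ project onto states with at most $m=\lceil(1+1/L)n\rceil$ particles of each species. It commutes with $\mathsf G$. Lemma S5 implements

$$\tilde K=\Pi K\Pi-V^\dagger(I-\Theta)\mathsf GV,$$

if states outside $\Theta$ or $\Pi$ are parked in the ancilla with all slots empty. Run $\tilde K$ for time $t$. The cost is $2(1+O(1/L))\sqrt{dk}$.

*The ideal trajectory.* Write $|N\rangle=\psi^{\otimes N}$. On these states $\Sigma_j$ vanishes and $\Sigma_0$ lowers $N$ by one. Extend $\Sigma_0$ to the unitary shift on $\ell^2(\mathbb Z)$, and put

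$$K_0=\kappa\big[\Sigma_0^\dagger(E_0c_0+g\beta_0)+\text{h.c.}\big].$$

By Eq. (S3), the state $\Phi(s)=e^{-isK_0}D(v)|S\rangle|0\rangle$ equals

$$D(v)\,e^{-is\kappa E_0(\Sigma_0^\dagger c_0+\text{h.c.})}\,e^{-is\kappa g(\hat w(E_0)\beta_0\Sigma_0^\dagger+\text{h.c.})}|S\rangle|0\rangle. \tag{S4}$$

Put $\nu=\lfloor n/L^4\rfloor$, and let $\Pi'$ be $\Pi$ with the further restriction $c_0^\dagger c_0\le\nu$. For $s\le t$, we claim that $\Phi(s)$ has negligible weight outside the range of $\Pi'$ or within one step of its boundary.

Consider first the stock. The last exponential in Eq. (S4) shifts $N$ by more than $x=6L\sqrt k+L^2$ with amplitude at most $\sum_{q>x}(2L\sqrt k)^q/q!$, which is negligible. The other exponential lowers $N$ by a Poisson number of mean at most one. Both shifts are well below $S-n\ge L^3\sqrt k/3$.

Next, diagonalizing $\Sigma_0$ shows that $c$ is in a mixture of coherent states of amplitude $v+\gamma\psi$, with $|\gamma|\le1$. Their mean particle number is at most $(1-3/L)n$, and the mean of $c_0^\dagger c_0$ is at most $4n/L^8$. Poisson tails complete the claim.

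*The error.* By Duhamel's formula and $t\le e^{O(L)}$, it remains to show that $\tilde K\Pi'\Phi-\Pi'K_0\Phi$ is negligible. This vector is a sum of three terms.

(i) The first is $\Pi K_0\Pi'\Phi-\Pi'K_0\Phi$. The operator $K_0$ changes each particle number by at most one, and $\|\Pi K_0\|\le e^{O(L)}$. This term is therefore negligible by the claim.

(ii) The second is $\kappa\Pi\sum_{j\ge1}\Sigma_j^\dagger(E_jc_j+g\beta_j)\Pi'\Phi$. We have $c_j\Phi=v_j\Phi$, so Eq. (S3) gives

$$(E_jc_j+g\beta_j)\Pi'\Phi=g\hat w(E_j)\beta_j\,\Pi'\Phi-E_jv_j\,\Pi^{\rm top}\Phi.$$

Here $\Pi^{\rm top}$ is the part of $\Pi'$ with exactly $n$ particles in $c$. Since $|E_jv_j|\le2g|\beta_j|$, both pieces are negligible, however large $E_j$ is.

(iii) The third is $-V^\dagger(I-\Theta)Z$, where $Z=\mathsf GV\Pi'\Phi$. Each $a_j$ annihilates $V\Pi'\Phi$, so excited energies again appear only through $E_jv_j$. Hence $\|Z\|\le e^{O(L)}$.

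Call a particle *misplaced* if it occupies $c_0$ or an excited mode of $a$. The vector $Z$ has at most $2n$ particles in $a$ and $c$, of which at most $\nu+1$ are misplaced. The difference between the two species numbers is $Y=\sum_i(a_i^\dagger c_i+\text{h.c.})$. It is the sum of collective spin raising and lowering operators for the label "misplaced". On states with at most $q$ misplaced particles, each of these has norm at most $\sqrt{2n(q+1)}$. Therefore

$$\|Y^{L^2}Z\|\le\Big(2\sqrt{2n(\nu+L^2+1)}\Big)^{L^2}\|Z\|\le(4n/L^2)^{L^2}\|Z\|.$$

Outside the range of $\Theta$ we have $|Y|>2n/L$. So $\|(I-\Theta)Z\|\le(2/L)^{L^2}\|Z\|$, which is negligible.

**Step 5: undoing the dark state.** Run Step 3 backwards. This removes $D(v)$ and the accompanying phase, and it multiplies the remaining amplitude of $c_0$ by $e^{iE_0t_f}$.

**Step 6: collecting the pairs.** Return to the superposition over $\beta$, and put $z=\sqrt k\,\hat w(E_0)$. Since $\beta_0=o_0+b_0^\dagger$, the last exponential in Eq. (S4) at $s=t$ displaces $b_0$ by $-iz\Sigma_0^\dagger$ and $o_0$ by $-i\bar z\Sigma_0$. Up to negligible error, the state is therefore

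$$\sum_{p,q,r}\alpha_p(\gamma)\,\alpha_q(-i\bar z)\,\alpha_r(-iz)\;|S-p-q+r\rangle\otimes(\psi^{\otimes p})_c\otimes(\psi^{\otimes q})_o\otimes(\bar\psi^{\otimes r})_b$$

for some $|\gamma|\le1$.

Record $p$ and $q$ in counters, and append the particles of $c$ and $o$ to the stock. The stock now holds $S+r$ copies, so the counters are in a product state with the rest and can be discarded. Applying the phase $i^r$ gives $\Psi_{S,z}$. ∎

### C. Pair creation from any number of copies

**Theorem S7 (Formal version of Theorem 2).** *There is a universal constant $C$ with the following property. Let $k\ge1$, let $L\ge\max\{C,\log(d(P+k))\}$ be an integer, and suppose $d\ge L^{16}$.*

*Some protocol produces, for every $H$, a state within trace distance $e^{-L}$ of a mixture of states $\Psi_{P,z}$ with $|z-\sqrt k|\le\sqrt k/L$. It uses*

$$P\Delta T\le2(1+C/L)\sqrt{dk}+CL^{18}\sqrt d+CL^4\min\{P,d\}.$$

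*Proof.* If $P<2L^8$, first enlarge the stock to $2L^8$ copies as follows. Estimate $E_0$ to accuracy $1/4$ using a supplied copy. Phase estimation then implements a controlled reflection about $\psi$, with negligible error, in time $O(L^2)$. The maximally entangled state has overlap exactly $d^{-1/2}$ with $\psi\otimes\bar\psi$. Amplitude amplification with a known overlap [17] thus prepares one copy with $O(\sqrt d)$ reflections. The total cost is $PT=O(L^{18}\sqrt d)$.

The stock size now satisfies $S\ge\max\{P,2L^8\}\ge3n/2$. While $S<L^3\sqrt k$, apply Lemma S6 with $2S$ in place of $k$, and measure the number $r$ of pairs. This is allowed because $S\ge L^3\sqrt{2S}$. Except with negligible probability $r\ge S$, and we keep $2S$ copies.

There are $O(L)$ such rounds. Their leading costs form a geometric series with sum

$$O(\sqrt d\,L^{3/2}k^{1/4})=O(\sqrt{dk}/L+L^4\sqrt d).$$

Finally, apply Lemma S6 with parameter $k$. Discard $S-P$ copies without measuring $r$. The remaining overheads sum to $O(nL^3)=O(L^{11}+L^4\min\{P,d\})$, and the total error is negligible. ∎

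### D. Proof of Theorem 1

Part (b) follows from Theorem S4 and condition (4).

For part (a), apply Theorem S7 with $k=(1+\epsilon)k_*$. By condition (4), $k_*\to\infty$ and the cost is $(\sqrt{1+\epsilon}+o(1))\tau_*$. This is eventually less than $(1+\epsilon)\tau_*$.

Fix $z$ and put $M=|z|^2=(1+\epsilon+o(1))k_*$. Up to an error $o(1)$, we may restrict $\Psi_{P,z}$ to the window $|r-M|\le M^{2/3}$. There $r\ge k_*$, so we can split off $R$ copies and $R'$ conjugate copies without measuring $r$. These pass the test. Place the remaining particles in fields $o$ and $b$. Their state is

$$\Xi=\sum_r\alpha_r(z)\;\psi^{\otimes(P+r-R)}\otimes\bar\psi^{\otimes(r-R')},$$

with the sum taken over the window.

Measure $\beta=o+b^\dagger$ on a sufficiently fine grid, and output $\hat\psi=\beta/|\beta|$. The excited modes are in the vacuum, so $|\beta_\perp|^2=(1+o(1))d$ in probability.

Put $A=P+M-R$ and $B=M-R'$. Both are eventually at least $\epsilon k_*/2$. The operator

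$$|\beta_0|^2=o_0^\dagger o_0+b_0b_0^\dagger+o_0b_0+o_0^\dagger b_0^\dagger$$

is tridiagonal in $r$. Throughout the window, its diagonal entries are $(1+o(1))(A+B)$ and its off-diagonal entries are $(1+o(1))\sqrt{AB}$.

In the same window, $\alpha_{r+1}/\alpha_r=z/\sqrt{r+1}=1+o(1)$ and $\max_r|\alpha_r|=o(1)$. Shifting $r$ by one therefore changes $\Xi$ by $o(1)$ in norm. It follows that

$$\Big\|\big(|\beta_0|^2-(\sqrt A+\sqrt B)^2\big)\Xi\Big\|=o(A+B).$$

By Chebyshev's inequality, $|\beta_0|=(1+o(1))(\sqrt A+\sqrt B)$ in probability. Since $M\ge k_*$, Eq. (3) gives $\sqrt A+\sqrt B\ge\sqrt d/u$. Hence

$$\tan\theta=|\beta_\perp|/|\beta_0|\le(1+o(1))\,u$$

with probability tending to one. All estimates are uniform in $H$ and $z$. ∎
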